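# The arithmetical strength of typical ambiguity in a predicative type system

Claude

*Autonomous unpublished manuscript*

## Abstract

Impredicative proofs can often be moved to a predicative system by inferring universe levels, but such translations are necessarily partial. Felicissimo, Blanqui and Barnawal suggested that what impredicativity adds is a kind of typical ambiguity. We prove an exact version of this suggestion.

Let **ML** be Martin-Löf type theory with a hierarchy of universes and W-types. We add axioms stating that a type whose parameters are natural numbers is logically equivalent to the type obtained by raising its universe levels by one. The resulting theory proves exactly the same negative and $\Pi_2$ arithmetical sentences as impredicative higher-order logic with the Peano axioms. Thus every higher-order proof of such a sentence translates to **ML**, at the price of finitely many level-shifting postulates.

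The strength of the axioms is governed by their parameters. With no parameters, their consistency is provable in second-order arithmetic. With arbitrary parameters below the raised levels, the negative and $\Pi_2$ theorems become exactly those of ZFC with an $n$-Mahlo cardinal for each $n$.

## 1 Introduction

Formal proofs are expensive, and one would like to use them outside the system in which they were written. This is hardest when the receiving system is logically weaker. The standard case is the passage from an impredicative proof assistant, such as HOL, Coq or Lean, to Agda.

**Predicativization.** Felicissimo, Blanqui and Barnawal [9] erase the universes of an impredicative proof and infer polymorphic levels in their place. Their method, improved in [10], brought Matita's arithmetic library to Agda. No such method can be total, since Martin-Löf type theory is far weaker than second-order arithmetic [20].

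From their examples they draw an informal lesson. Impredicativity acts as *typical ambiguity*: it hides the level of a statement and lets the statement be used at any level. Universe polymorphism grants this freedom to definitions and theorems. We ask what happens when hypotheses receive it too, and whether anything is then still missing.

**Typical ambiguity.** Specker [22] studied the scheme $\varphi\leftrightarrow\varphi^+$, where $\varphi^+$ raises all types by one, over simple type theory. Jensen [16] obtained models of it, with urelements, from partition theorems. Solovay showed that the related theory NFUA is equiconsistent with Mahlo cardinals of all finite orders. Enayat [5, 6] characterized these cardinals by automorphisms and by indiscernibles. Paris and Harrington [19] used indiscernibles to bound quantifiers, and Friedman [13] derived impredicative comprehension and Mahlo cardinals from invariance properties of Borel functions. We borrow from these arguments.

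In dependent type theory, raising all levels is McBride's *displacement*, which is used as a mechanism for polymorphism (see [15]). To our knowledge, its strength as an axiom has not been determined.

**Our contribution.** Call an arithmetical sentence *basic* if it is negative or $\Pi_2$. Every arithmetical sentence is classically equivalent to a negative one. Bertrand's Postulate and Fermat's Little Theorem can be stated as $\Pi_2$ sentences. We study three ambiguity schemes over **ML**.

| Parameters allowed | Basic sentences proved |
|---|---|
| None | Not all those of second-order arithmetic (Proposition 12) |
| Natural numbers | Exactly those of higher-order logic with the Peano axioms (Theorem 11) |
| Any, below the raised levels | Exactly those of ZFC with an $n$-Mahlo cardinal for each $n$ (Theorem 13) |

The second line is the main result. For basic statements, it gives a total translation from the source system of [9], even when impredicativity is used essentially. It also shows that the added postulates prove no basic sentence beyond those of the source. The third line covers proofs of basic statements in the type theories of Coq and Lean.

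With the third scheme we also obtain a direct translation of all intuitionistic second-order proofs, which changes statements only by annotating them with levels (Theorem 3).

**Outline.** Section 2 fixes the systems, and Section 3 explains the ideas informally. Section 4 defines the axioms and treats second-order proofs. Section 5 translates higher-order proofs, and Section 6 proves the converse. Section 7 deals with arbitrary parameters, and Section 8 concludes.

## 2 Type theories and arithmetic

*Arithmetical formulas* are first-order formulas with symbols for the primitive recursive functions. A formula is *negative* if it is built from equations and $\bot$ using $\to$ and $\forall$. A $\Pi_2$ sentence has the form $\forall z\,\exists y\,f(z,y)=0$.

### 2.1 The source

The system **I** of [9] is the Pure Type System with axiom $*:\square$ and rules $(*,*,*)$, $(\square,*,*)$ and $(\square,\square,\square)$. Let $\mathbf I_{PA}$ extend it with $Nat:\square$, the primitive recursive functions with their defining equations, and the Peano axioms. This is intuitionistic higher-order arithmetic.

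Its classical counterpart $Z_\omega$ has a sort $0$ of numbers and, for each $n$, a sort $n+1$ of sets of objects of sort $n$. Its axioms are the Peano axioms for zero and successor, extensionality and full comprehension. The primitive recursive functions are definable in it. We write $Z_r$ for arithmetic of order $r$, and $\mathrm{ZF}^-$ for ZF with Collection and without Power Set.

We use the following known results.

**Proposition 1.**

1. $\mathbf I_{PA}$ and $Z_\omega$ prove the same basic sentences.
2. For each $r\ge0$, every arithmetical theorem of $\mathrm{ZF}^-+V{=}L+{}$"$\mathcal P^r(\omega)$ exists" is a theorem of $Z_{r+2}$.

The first follows from elimination of extensionality [14], the negative translation and Friedman's translation [12]. The second follows from the interpretation of sets as well-founded trees, which preserves the natural numbers [18, 25].

### 2.2 The target

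The predicative system **P** of [9] has universes $U_l:U_{l+1}$ for $l\in\mathbb N$. A product lives in the larger of the universes of its components, and there is no cumulativity.

The system **ML** extends **P** with the following inductive types:

- $\Sigma$-types and W-types, whose universes are computed as for products;
- identity types $Id\,A\,a\,b$, in the universe of $A$;
- $Nat$ and $Empty$, in $U_0$.

Each has its usual dependent eliminator into all universes. Conversion is generated by $\beta$ and the usual computation rules, written in left-linear form. All of this is available in Agda.

Levels occur in terms only through the symbols $U_l$. We call these the *written levels* of a term. Prenex polymorphic definitions can be unfolded where they are used, so we treat them as schemes.

Arithmetical formulas are read as types, with $\exists$ read as $\Sigma$. These types have no written levels. For $l>0$, put $1_l=\Pi X:U_{l-1}.\,X\to X$. If $A$ lives below $U_l$, then $A\times1_l$ is a logically equivalent type in $U_l$.

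## 3 An informal look at ambiguous hypotheses

Let $B=\Pi P:*.\,P\to P$. When $h:B$ is a definition, the algorithm of [9] translates $h\,B\,h$ by using $h$ at two levels. It cannot translate
$$\lambda h:B.\;h\,B\,h.$$
Indeed, $h$ must receive a single type $B_l=\Pi P:U_l.\,P\to P$, and $B_l$ does not belong to $U_l$. Given a function $shift:B_0\to B_1$, however, we can write
$$\lambda h:B_0.\;shift\ h\ B_0\ h.$$

This repairs every second-order proof, provided that shifted statements may have predicates as parameters. It does not extend to third order. A variable $F:(Nat\to U_l)\to U_l$ cannot be applied to a larger predicate, and shifting a statement does not change the type of $F$. If only numerical parameters are allowed, even a statement with a free predicate variable cannot be shifted.

We therefore use ambiguity differently. We build a well-ordered hierarchy of sets, and let $H_i$ be the part available at level $i$. Suppose that new sets of numbers keep appearing, and let $x_i$ be the first one in $H_{i+1}\setminus H_i$. The statement $n\in x_i$ has only $n$ as a parameter, so its truth does not depend on $i$. All the $x_i$ are then equal, which is absurd.

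Thus the hierarchy stops producing sets of numbers, and one can quantify over them impredicatively. For sets of sets, we consider the first element on which $x_i$ and $x_{i+1}$ differ. This lowers the order by one at the cost of one more universe, and induction then handles all finite orders.

## 4 A predicative type system with typical ambiguity

Let $\uparrow_kA$ be obtained from $A$ by replacing $U_l$ with $U_{l+1}$ for every $l\ge k$.

**Definition 2.** Let $\Gamma$ be a context of **ML** whose written levels are all smaller than $k$. If $A$ and $\uparrow_kA$ are both types in $\Gamma$, then
$$\Pi\Gamma.\;(A\leftrightarrow{\uparrow_k}A)$$
is an *ambiguity axiom*. Here $\leftrightarrow$ asks only for functions in both directions.

- $\mathrm{Amb}$ is the set of all ambiguity axioms.
- $\mathrm{Amb}_N$ consists of those with $k=0$ in which every variable of $\Gamma$ has type $Nat$.
- $\mathrm{Amb}_0$ consists of those with $k=0$ and $\Gamma$ empty.

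We write $\mathbf{ML}+X\vdash B$ if $B$ is inhabited in a context consisting of finitely many members of $X$.

Consider intuitionistic second-order arithmetic. Its formulas are built from equations and atoms $X\vec t$ using $\to$, $\forall x$ and $\forall X$. Predicate variables may have any arity, so this includes System F.

An *annotation* gives each predicate variable a level $l$, and hence a type $Nat\to\dots\to Nat\to U_l$. Every annotated formula is a type of **ML**. An annotation is *increasing* if, in each subformula $\forall X.\psi$, the level of $X$ exceeds those of the predicate variables free in $\forall X.\psi$.

**Theorem 3.** Every proof of a sentence in intuitionistic second-order arithmetic translates to a proof in $\mathbf{ML}+\mathrm{Amb}$ of any increasing annotation of that sentence.

*Proof.* We first show that two increasing annotations of a formula are equivalent if they agree on its free variables. We use induction on the formula, and only the case $\forall X.\psi$ needs an argument.

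Let $k$ be the least natural number exceeding the levels of its free predicate variables. For $l\ge k$, let $B_l$ be the annotation giving $X$ level $l$, and giving level $l+e$ to each predicate quantifier at nesting depth $e\ge1$ in $\psi$. By the induction hypothesis, every increasing annotation that gives $X$ level $l$ is equivalent to $B_l$. Since $B_{l+1}={\uparrow_k}B_l$, all the $B_l$ are equivalent.

We now translate derivations by induction, for every assignment of levels to free variables. The equality and Peano axioms hold at all levels. By the first part, every rule is immediate except the instantiation of $\forall X.\psi$ with a predicate $\lambda\vec y.\chi$.

For that rule, choose an increasing annotation of $\chi$. Take $l$ above its universe and above the levels of the free variables of $\chi$ and $\forall X.\psi$. Use the premise with $X$ at level $l$, and apply it to $\lambda\vec y.\,\chi\times1_l$. The result is equivalent to an increasing annotation of $\psi\{\lambda\vec y.\chi/X\}$. ∎

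## 5 The translation

We first interpret a weak classical set theory in **ML**. We then interpret higher-order arithmetic in that set theory.

### 5.1 From universes to sets

A set-theoretic formula is *bounded* if its quantifiers have the form $\forall x\in y$ or $\exists x\in y$.

**Definition 4.** A *ladder* is a first-order structure $(M,\in)$ with elements $c_0,c_1,\dots$ satisfying the conditions below, where $M_i$ is the collection of members of $c_i$.

- **(L1)** Extensionality and Foundation hold. Each $c_i$ is transitive, $c_i\in c_{i+1}$, and $M=\bigcup_iM_i$.
- **(L2)** If $\theta$ is bounded and $a,\vec p\in M_i$, then $\{x\in a:\theta(x,\vec p)\}$ exists and belongs to $M_i$.
- **(L3)** $M_0$ contains a transitive set $\omega$ that contains $\emptyset$, is closed under $x\mapsto x\cup\{x\}$, and has only $\emptyset$ and successors as members.
- **(L4)** The primitive recursive function symbols are interpreted on $\omega$ by operations that satisfy their defining equations and whose graphs belong to $M$.

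A ladder may be nonstandard, but the indices $i$ are ordinary natural numbers. Foundation and (L2) give induction for bounded formulas, on $\omega$ and on any ordinal. They also show that the bounded description in (L3) determines $\omega$ uniquely. If $a,b\in M_i$, then $\{a,b\}\in M_{i+1}$, by separation from $c_i$.

A *pattern of width $d$* is a set-theoretic formula $\varphi$ whose quantifiers carry labels in $\{1,\dots,d\}$. For $i_1<\dots<i_d$, the statement $\varphi[i_1,\dots,i_d]$ lets quantifiers labelled $e$ range over $M_{i_e}$. We consider two properties of ladders, each required for all patterns.

- **(Shift)** For $\vec n\in\omega$, the truth of $\varphi[i,\dots,i+d-1](\vec n)$ is independent of $i$.
- **(Ind)** For $\vec a\in M_k$, the truth of $\varphi[i_1,\dots,i_d](\vec a)$ is the same for all $k<i_1<\dots<i_d$.

**Proposition 5.** A basic sentence true in all ladders satisfying (Shift) is provable in $\mathbf{ML}+\mathrm{Amb}_N$. A basic sentence true in all ladders satisfying (Ind) is provable in $\mathbf{ML}+\mathrm{Amb}$.

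*Proof.* We combine Aczel's sets as trees [1] with a negative interpretation, as in [11, 12].

*Classical logic.* Fix a type $R:U_0$ with no written levels, whose free variables have type $Nat$. We work in the context of these variables. Put
$$\neg A=A\to R,\qquad \exists^ca:A.\,B=\neg\,\Pi a:A.\,\neg B.$$
Call $A$ *stable* if $\neg\neg A\to A$ is inhabited. The type $R$ is stable, and so are binary and dependent products of stable types.

*Trees.* Let $T_i=W_{A:U_i}A$, a type in $U_{i+1}$. For $x=\sup(A,f)$, write $\bar x$ for $A$ and $x_a$ for $f\,a$. For $x:T_i$ and $y:T_j$, define the following stable types in $U_{\max(i,j)}$, the first by recursion on $x$:
$$x\approx y=(\Pi a:\bar x.\,\exists^cb:\bar y.\,x_a\approx y_b)\times(\Pi b:\bar y.\,\exists^ca:\bar x.\,x_a\approx y_b),$$
$$x\mathrel\varepsilon y=\exists^cb:\bar y.\,x\approx y_b.$$

By W-induction, $\approx$ is reflexive, symmetric and transitive, also across levels. Hence $\varepsilon$ respects it. If $x:T_i$ and $\theta$ is a stable predicate respecting $\approx$, then
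$$(\Pi y:T_i.\ y\mathrel\varepsilon x\to\theta(y))\ \leftrightarrow\ \Pi a:\bar x.\,\theta(x_a).$$
It follows that a bounded formula $\theta$ with variables in $T_i$ is equivalent to a type $|\theta|$ of level at most $i$.

Define $Num_i:Nat\to T_i\to U_i$ by
$$Num_i\,0\,x=\neg\bar x,\qquad Num_i\,(n+1)\,x=\exists^ca:\bar x.\ Num_i\,n\,x_a\times|x=x_a\cup\{x_a\}|.$$
By induction on $n$, these predicates respect $\approx$ across levels, and $n$ determines $x$ up to $\approx$.

*A first-order theory.* Take the language of arithmetic, extended with the sorts $T_i$ and the relations $\approx$, $\varepsilon$ and $Num_i$. Read $\bot$ as $R$, equations between numbers as doubly negated identity types, and $\to,\forall$ as products. Define the other connectives classically.

Every formula is then stable. The sentences whose readings are provable from the chosen ambiguity scheme therefore form a theory $Th$ closed under classical consequence.

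*Models of $Th$ give ladders.* In a model of $Th$, let $M$ be the disjoint union of the sorts $T_i$ modulo $\approx$, with membership given by $\varepsilon$.

For $i<j$, replacing every index type $A$ by $A\times1_j$ defines $lift:T_i\to T_j$ with $lift\,x\approx x$. Put $c_i=\sup(T_i,lift):T_{i+1}$. Then $M_i$ is the image of $T_i$, and it is transitive. Extensionality follows from the definition of $\approx$. If $a$ has no minimal member, W-induction on $x$ proves $\neg(x\mathrel\varepsilon a)$. This gives Foundation, and hence (L1).

For (L2), restrict the index type of $a$ to $\Sigma b:\bar a.\,|\theta(a_b,\vec p)|$.

The operation $x\cup\{x\}$ is definable on $T_0$, since binary sums can be encoded by $\Sigma$-types over $Nat$. Recursion gives the numerals $num:Nat\to T_0$, and $\omega=\sup(Nat,num)$ satisfies (L3). By induction, all the $Num_i$ define the same bijection between the number sort and $\omega$. We transport the arithmetical operations along it.

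Any formula $\theta(x)$ of our language, with $x:T_i$, defines a set of $M$: use the index type $(\Sigma x:T_i.\,\theta(x))\times1_j$ for large $j$. Tuples of numbers of a fixed length lie in a fixed $M_i$, so the graphs of the operations are sets. This proves (L4).

*Ambiguity.* The definitions of $T_i$, $\approx$, $\varepsilon$ and $Num_i$ are fixed expressions in which only $i$, $j$ and $\max(i,j)$ are written. In particular, they do not use $lift$. Applying $\uparrow_m$ to the reading of a formula therefore gives the reading of the same formula with $T_i$ replaced by $T_{i+1}$ for $i\ge m$.

Applying $\mathrm{Amb}_N$ to
$$\exists\vec x:T_i.\ \bigwedge_eNum_i\,n_e\,x_e\ \wedge\ \varphi[i,\dots,i+d-1](\vec x)$$
gives (Shift). With $\mathrm{Amb}$, we may apply $\uparrow_m$ for any $m>k$ while keeping parameters in $T_k$. These shifts lead from $(k+1,\dots,k+d)$ to every increasing tuple above $k$, which gives (Ind).

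*Conclusion.* By the completeness theorem, the given sentence belongs to $Th$, for every choice of $R$. If it is negative, take $R=Empty$ and use decidability of equality on $Nat$.

If it is $\forall z\,\exists y\,f(z,y)=0$, let $E_y=Id\,Nat\,(f\,z\,y)\,0$ and take $R=\Sigma y:Nat.\,E_y$. Instantiating the reading at $z$ gives $\neg\,\Pi y.\,\neg\neg\neg E_y$. Since $\Pi y.\,\neg E_y$ is inhabited, we obtain $R$. Finally, abstract over $z$. ∎

### 5.2 From sets to higher-order arithmetic

Fix an arithmetical theorem $\varphi$ of $Z_\omega$ and a ladder satisfying (Shift). Choose finitely many comprehension axioms
$$\exists X^{n_e+1}\,\forall x^{n_e}\,(x\in X\leftrightarrow\psi_e(x,\vec p)),\qquad e=1,\dots,s,$$
that suffice to prove $\varphi$, together with the totality and defining equations of the functions involved. We may assume that all the lists $\vec p$ have length $r$.

Define bounded formulas
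$$\tau_0(x):=x\in\omega,\qquad\tau_{n+1}(x):=\forall y\in x\ \tau_n(y).$$
Let $\theta_e(x,\vec p,u)$ be $\tau_{n_e}(x)\wedge\psi_e(x,\vec p)$, with quantifiers of sort $m$ restricted to $\{y\in u:\tau_m(y)\}$. This is a bounded formula.

Let $(u,<)$ be a set with a binary relation. A *code* is a tuple $(e,\vec p)$ with $\vec p\in u$. It denotes $\{x\in u:\theta_e(x,\vec p,u)\}$. Codes are compared lexicographically.

The *next stage* $(u',<')$ adds all denoted sets to $u$. It keeps the order on $u$ and puts the new elements after the old ones. For new elements, $y<'z$ means that some code of $y$ precedes every code of $z$.

A *tower* is a function $\beta\mapsto(u_\beta,<_\beta)$ in $M$, defined on a nonzero ordinal, that starts with $\omega$ in its usual order, takes next stages at successors, and takes unions at limits. Being a tower is a bounded property.

**Lemma 6.**

1. Two towers agree on their common domain.
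2. In a tower, each $u_\beta$ is transitive and linearly ordered by $<_\beta$, and is an initial segment of the later stages. Each nonempty subset of $u_\beta$ that belongs to $M$ has a least element.
3. Every tower has a proper extension.

*Proof.* Part 1 is a bounded induction.

For part 2, take any $j$ such that the tower is in $M_j$. Restricted to subsets in $M_j$, the assertion is bounded in $c_j$, so we may use induction on $\beta$. At a limit, intersect the given subset with an earlier stage that it meets.

At a successor, transitivity holds because the new elements are subsets of $u$. A nonempty set of new elements has a least code, found by minimizing $e,p_1,\dots,p_r$ in turn. The sets of candidates for the $p$'s belong to $M_j$ by (L2). Likewise, each new element has a least code. This gives both linearity and least elements. Since $j$ can be arbitrarily large, part 2 follows.

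For part 3, suppose that $u,{<}\in M_j$. By (L2), all denoted sets belong to $M_j$. Thus $u'$ is obtained by separation from $c_j$, and $<'$ by separation from $c_{j+2}$. The unions needed at a limit are obtained in the same way. Appending one value to a function is again a separation from a sufficiently large $c_m$. ∎

Let $H_i$ be the union of the stages of all towers in $M_i$, and let $H=\bigcup_iH_i$. Some $M_i$ contains a tower, so by (Shift) every $M_i$ does. The orders on the stages combine into one order $<$ on $H$.

The union of the towers in $M_i$ is a tower in $M$. By Lemma 6, **each $H_i$ is therefore itself a stage**, and its next stage is included in $H$. Moreover, membership in $H_i$ and the order on $H_i$ are expressed by fixed patterns of width one, evaluated at $i$.

Call a sequence $(x_i)_{i\in\mathbb N}$ *uniform* if there is a pattern $\chi$ of width $d$ such that, for every $i$, the element $x_i$ is the unique member of $H_{i+d-1}$ satisfying $\chi[i,\dots,i+d-1]$. The next proof uses the device of first differences, familiar from colourings of shift graphs [7].

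**Lemma 7 (Key lemma).** For every $n$, a uniform sequence whose terms satisfy $\tau_n$ is constant.

*Proof.* We use induction on $n$. If $n=0$, then $x_0$ is an allowed parameter in (Shift). It therefore satisfies the definition of $x_i$ for every $i$.

Suppose that the terms satisfy $\tau_{n+1}$. The statement $x_i\ne x_{i+1}$ is a fixed pattern without parameters, evaluated at $i,\dots,i+d$. If the sequence is not constant, this statement holds for every $i$.

Let $y_i$ be the least member of the symmetric difference of $x_i$ and $x_{i+1}$. It exists because this difference is a nonempty subset of $H_{i+d}$. The sequence $(y_i)$ is uniform and its terms satisfy $\tau_n$. By the induction hypothesis, it has a constant value $y$.

The statement $y_i\in x_i$ is also a fixed pattern without parameters. Hence $y\in x_0$ if and only if $y\in x_1$. This contradicts the choice of $y_0$. ∎

**Lemma 8.** For every $n$, each member of $H$ satisfying $\tau_n$ belongs to $H_0$.

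*Proof.* Otherwise $H_{i+1}\setminus H_i$ has a member satisfying $\tau_n$ for some $i$. By (Shift), this holds for every $i$. The least such members form a uniform sequence with distinct terms, contrary to Lemma 7. ∎

**Theorem 9.** Every basic theorem of $\mathbf I_{PA}$ is provable in $\mathbf{ML}+\mathrm{Amb}_N$.

*Proof.* By Propositions 1 and 5, it suffices to show that the sentence $\varphi$ fixed above holds in our ladder. Interpret sort $n$ by
$$D_n=\{x\in H_0:\tau_n(x)\}.$$
Then $D_0=\omega$, and the Peano axioms hold by (L1)–(L3). Since $H_0$ is transitive, members of $D_{n+1}$ are subsets of $D_n$. This gives extensionality.

For comprehension, take parameters $\vec p\in H_0$. The set $\{x\in H_0:\theta_e(x,\vec p,H_0)\}$ belongs to the next stage after $H_0$ and satisfies $\tau_{n_e+1}$. By Lemma 8, it belongs to $D_{n_e+1}$.

Thus all the chosen axioms hold, and so does $\varphi$. The functions defined in this structure have bounded definitions with parameter $H_0$, and they satisfy their defining equations. By induction on $\omega$, they agree with those of (L4). ∎

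## 6 Satisfying the ambiguity axioms

For the converse, we build a model with a very long hierarchy of universes, and then select universes that the axioms cannot tell apart. To stay within higher-order arithmetic, we use a term model in the style of Allen [3]. The selection follows Jensen's method [16].

Fix $d\ge1$, and put $\lambda=\beth_d^+$ and $\mu=\beth_{d+1}$. We use the Erdős–Rado theorem [8] in this form: every colouring of the $d$-element subsets of $\lambda$ with at most $2^{\aleph_0}$ colours has an infinite homogeneous set.

Take the raw syntax of **ML**, replace the $U_l$ by constants $u_\alpha$ for $\alpha<\lambda$, and add constants $k_\xi$ for $\xi<\mu$. There are $\mu$ closed terms, and $\mu^{\aleph_0}=\mu$. We can therefore list all infinite sequences of closed terms as $(f_\xi)_{\xi<\mu}$. Add the rewrite rules
$$k_\xi\,\bar n\longrightarrow f_\xi(n),$$
where $\bar n$ is the $n$-th numeral. The rewrite system is orthogonal, hence confluent [17]. Termination is not needed.

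Let $\Lambda$ be the set of closed terms modulo conversion. Every function $\mathbb N\to\Lambda$ is represented in $\Lambda$. By currying, so is every function $\mathbb N^r\to\Lambda$.

By recursion on $\alpha\le\lambda$, let $\mathcal U_\alpha\subseteq\Lambda\times\mathcal P(\Lambda)$ be the least relation satisfying the following conditions.

1. It contains $(Nat,\{\bar n:n\in\mathbb N\})$, $(Empty,\emptyset)$, and $(u_\beta,\operatorname{dom}\mathcal U_\beta)$ for each $\beta<\alpha$.
2. If it contains $(A,X)$ and $a,b\in X$, it relates $Id\,A\,a\,b$ to $\{refl\}$ when $a=b$, and to $\emptyset$ otherwise.
3. If it contains $(A,X)$ and $(B\{a/x\},Y_a)$ for all $a\in X$, it relates:
   - $\Pi x:A.B$ to $\{f:\forall a\in X\ \ f\,a\in Y_a\}$;
   - $\Sigma x:A.B$ to $\{(a,b):a\in X,\ b\in Y_a\}$;
   - $W_{x:A}B$ to the least set $Z$ that contains $\sup(a,f)$ whenever $a\in X$ and $f\,b\in Z$ for all $b\in Y_a$.

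These relations increase with $\alpha$. By confluence, type formers are distinct and injective modulo conversion. Induction on the clauses then shows that $\mathcal U_\lambda$ is a function. We write $[\![A]\!]$ for its value at $A$.

For a strictly increasing $\nu:\mathbb N\to\lambda$, let $t^\nu$ be obtained from $t$ by replacing each $U_l$ with $u_{\nu(l)}$. A substitution $\rho$ *satisfies* $\Gamma$ if $\rho(x)\in[\![A^\nu\rho]\!]$ for every $x:A$ in $\Gamma$.

**Lemma 10.** If $\Gamma\vdash t:A$ in **ML** and $\rho$ satisfies $\Gamma$, then $[\![A^\nu\rho]\!]$ is defined and contains $t^\nu\rho$.

*Proof.* We use induction on the derivation. The rule $U_l:U_{l+1}$ holds because $\nu(l)<\nu(l+1)$. The other formation rules follow from the clauses and their monotonicity in $\alpha$.

The introduction rules, and the elimination rules for $\Pi$, $\Sigma$ and $Empty$, follow from the descriptions of the corresponding sets. For $Nat$ and $W$, elimination follows by induction on the set, using the computation rules. An element of an identity type is $refl$ and has equal endpoints, which validates its eliminator. Conversion holds because $\Lambda$ is a quotient by conversion. ∎

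**Theorem 11.** A basic sentence is provable in $\mathbf{ML}+\mathrm{Amb}_N$ if and only if it is provable in $\mathbf I_{PA}$. In particular, these theories are equiconsistent.

*Proof.* One direction is Theorem 9. For the other, suppose that $\varphi$ is proved from finitely many axioms
$$\Pi\vec x:Nat.\ (A_e\leftrightarrow{\uparrow_0}A_e).$$
Choose $d\ge1$ above all the levels written in the $A_e$. Give a tuple $\vec\alpha=(\alpha_0<\dots<\alpha_{d-1})$ the colour
$$\{(e,\vec n):[\![A_e^{\vec\alpha}\{\vec n/\vec x\}]\!]\text{ is defined and nonempty}\}.$$
There are at most $2^{\aleph_0}$ colours. Let $\nu$ enumerate the first $\omega$ elements of an infinite homogeneous set.

Under $\nu$, the type $A_e$ is interpreted using $(\nu(0),\dots,\nu(d-1))$. The type $\uparrow_0A_e$ is interpreted as $A_e$ using $(\nu(1),\dots,\nu(d))$. For each $\vec n$, both sets are defined by Lemma 10. By homogeneity, they are both empty or both nonempty.

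In either case, constant functions give an element of their logical equivalence. Choose one for each $\vec n$. This choice is represented in $\Lambda$, so each axiom is inhabited in the model. By Lemma 10, so is $\varphi$.

A basic sentence is inhabited in the model exactly when it is true. This follows by induction on its subformulas, using constant functions for implication and the $k_\xi$ for universal quantification. Hence $\varphi$ is true.

For the given proof, $d$ is fixed. The whole argument, including this instance of the Erdős–Rado theorem, uses choice and only finitely many iterated power sets of $\omega$. It is therefore a proof of $\varphi$ in one of the set theories of Proposition 1(2). By both parts of that proposition, $\mathbf I_{PA}$ proves $\varphi$. ∎

Proofs in both theories can be enumerated, so Theorem 11 yields computable translations in both directions. The numerical parameters cannot be dropped.

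**Proposition 12.** $Z_2$ proves the consistency of $\mathbf{ML}+\mathrm{Amb}_0$. Hence that theory does not prove all basic theorems of $Z_2$.

*Proof.* Repeat the construction with $\lambda=\omega$ and without the $k_\xi$. Finitely many closed axioms give finitely many colours, so Ramsey's theorem supplies $\nu$.

Now $\Lambda$ is countable. Each inductive definition assigns at most one set to each member of $\Lambda$, so its stages close off by Collection. The argument thus takes place in $\mathrm{ZF}^-$, uniformly for all finite sets of axioms. Since $[\![Empty]\!]=\emptyset$, it proves consistency. Apply Proposition 1(2) and Gödel's second incompleteness theorem. ∎

## 7 Translating set theory with Mahlo cardinals

A cardinal is *$0$-Mahlo* if it is inaccessible. It is *$(n+1)$-Mahlo* if it is inaccessible and the $n$-Mahlo cardinals are stationary below it. Let $\mathrm{ZFC}_M$ be ZFC with one axiom for each $n$, asserting that an $n$-Mahlo cardinal exists.

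**Theorem 13.** A basic sentence is provable in $\mathbf{ML}+\mathrm{Amb}$ if and only if it is provable in $\mathrm{ZFC}_M$.

### 7.1 From ambiguity to Mahlo cardinals

Fix a ladder satisfying (Ind). Let $\gamma_i$ be the set of ordinals in $M_i$. It is an ordinal in $M_{i+1}$, and the $\gamma_i$ are cofinal in the ordinals of $M$.

Call $X\subseteq M^r$ a *class* if there are a pattern $\varphi$ and parameters $\vec b$ such that
$$X(\vec a)\iff\varphi[i_1,\dots,i_d](\vec a,\vec b)$$
whenever $\vec a,\vec b\in M_k$ and $k<i_1<\dots<i_d$. By (Ind), every pattern with parameters defines a class. The next argument follows [19].

**Lemma 14.**

1. Classes are closed under first-order definability. The structure $M$ satisfies $\mathrm{ZF}^-$, with classes allowed in Separation and Collection.
2. Let $X(\vec a,y)$ be a class whose parameters lie in $M_k$. For $\vec a\in M_k$, the truth of $X(\vec a,\gamma_i)$ is the same for all $i>k$. Moreover, "$X(\vec a,\gamma_i)$ for all large $i$" is a class.

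*Proof.* Equality and membership are classes, and closure under Boolean operations is clear. Let $\varphi$ and $\vec b$ define $X(\vec a,y)$, with $\vec a,\vec b\in M_k$. For $k<j<i_1<\dots<i_d$, the pattern
$$\exists y\in M_j\ \varphi[\vec i](\vec a,y,\vec b)$$
says that $X(\vec a,y)$ has a witness in $M_j$. By (Ind), this is independent of $j>k$. Thus the pattern defines the projection of $X$, and if there is a witness, there is one in $c_{k+1}$.

This also proves Collection. Separation follows from (L2), since $\varphi[k+1,\dots,k+d]$ is bounded in $c_{k+1},\dots,c_{k+d}$. The remaining axioms follow from (L1)–(L3).

For part 2, take $k<i<j<i_1<\dots<i_d$. The statement $X(\vec a,\gamma_i)$ says that some $y\in M_j$ has exactly the ordinals of $M_i$ as its members and satisfies $\varphi[\vec i](\vec a,y,\vec b)$. This is a pattern evaluated at $i,j,\vec i$, so (Ind) gives both claims. ∎

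Let $L$ be the constructible universe of $M$. As in every model of $\mathrm{ZF}^-$, it satisfies $\mathrm{ZF}^-+V{=}L$.

**Lemma 15.** $L$ satisfies Power Set, and hence ZFC and GCH.

*Proof.* Suppose that $a\in L$ and no $L_\beta$ contains all constructible subsets of $a$. Let $F(\beta)$ be the $<_L$-least one outside $L_\beta$. Apply Lemma 14(2) to the class $x\in F(\beta)$. All members of $a$ lie in a single $M_k$, so $F(\gamma_i)$ is eventually constant. Its constant value belongs to $L_{\gamma_i}$ for large $i$, a contradiction. ∎

A *club class* is a closed unbounded class of ordinals. By Collection, the intersection of two club classes is a club class. The next proof uses Todorcevic's minimal walks [23].

**Lemma 16.** Let $\beta\mapsto C_\beta$ be a class function such that $C_\beta$ is closed and cofinal in $\beta$ for every $\beta>0$. There is a club class $D$ such that, for each $\alpha$, we have $D\cap\alpha=C_\delta\cap\alpha$ for some $\delta>\alpha$.

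*Proof.* The walk from $\beta$ to $\alpha\le\beta$ starts at $\beta$, and moves from any $\delta>\alpha$ to $\min(C_\delta\setminus\alpha)$. It reaches $\alpha$ in a number of steps belonging to the $\omega$ of $M$, and then stays there. Let $w(m,\alpha,\beta)$ be its position after $m$ steps.

Say that $m$ is *settled at $\alpha$* if, for each $\alpha'\ge\alpha$,
$$w(m,\alpha',\gamma_i)=w(m,\alpha,\gamma_i)\quad\text{for all large }i.$$
By Lemma 14, this relation is a class. It is preserved when $\alpha$ increases. Collection therefore gives an $\alpha^*$ at which every $m$ that is settled somewhere is settled.

The number $0$ is settled. By Lemma 14(2), the length of the walk from $\gamma_i$ to $\alpha^*$ is eventually constant. That length is not settled at $\alpha^*$, because a walk to $\alpha^*+1$ never reaches $\alpha^*$. By induction in $M$, there is an $m$ settled at $\alpha^*$ such that $m+1$ is settled nowhere.

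Put $\delta_i=w(m,\alpha^*,\gamma_i)$. For each $\alpha\ge\alpha^*$ and all large $i$, we have $\delta_i=w(m,\alpha+1,\gamma_i)>\alpha$. Define
$$D=\{\xi:\xi\in C_{\delta_i}\text{ for all large }i\}.$$
By Lemma 14(2), $D$ is a class, and for each $\alpha$ we have $D\cap\alpha=C_{\delta_i}\cap\alpha$ for all large $i$. In particular, $D$ is closed.

Suppose that $D\subseteq\alpha$ for some $\alpha\ge\alpha^*$. For each $\alpha'\ge\alpha$ and all large $i$, the set $C_{\delta_i}$ misses $[\alpha,\alpha')$. The walks to $\alpha$ and $\alpha'$ then take the same step from $\delta_i$. So $m+1$ is settled at $\alpha$, a contradiction. ∎

**Lemma 17.** $L$ satisfies $\mathrm{ZFC}_M$.

*Proof.* Let $S_0$ be the class of infinite cardinals of $L$. Let $S_{n+1}$ consist of those $\beta$ such that, in $L$, $\beta$ is regular and uncountable and $S_n\cap\beta$ is stationary in $\beta$. By GCH, $S_{n+1}$ is the class of $n$-Mahlo cardinals of $L$.

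We show by induction that $S_n$ meets every club class. This holds for $S_0$, which is itself club. Suppose that it holds for $S_n$, but that a club class $E$ misses $S_{n+1}$. Define a class function $\beta\mapsto C_\beta$ as follows.

1. If $\beta=\eta+1$, take $\{\eta\}$.
2. If $\beta$ is a limit ordinal singular in $L$, take the $<_L$-least closed cofinal subset whose order type is smaller than its minimum.
3. Otherwise, take a closed cofinal subset disjoint from $S_n\cap E$. For $\beta=\omega$, use $\omega$. For $\beta\in S_{n+1}$, the set $E\cap\beta$ is bounded in $\beta$, so use the final segment above its supremum. In the remaining case, use the $<_L$-least club disjoint from $S_n$.

Let $D$ be given by Lemma 16. By the induction hypothesis, $D\cap E$ meets $S_n$. Choose $\alpha$ so large that $D\cap\alpha$ meets $S_n\cap E$ and has order type greater than both $1$ and $\min D$. Then $D\cap\alpha$ is an initial segment of some $C_\delta$, which is impossible in each of the three cases. ∎

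The natural numbers of $L$ are those of the ladder, and the arithmetical operations agree by induction. Proposition 5 now shows that every basic theorem of $\mathrm{ZFC}_M$ is provable in $\mathbf{ML}+\mathrm{Amb}$.

### 7.2 From Mahlo cardinals to ambiguity

We need a partition property of the kind found by Schmerl [21]. We include a proof of the form that we use.

**Lemma 18.** Let $\kappa$ be $n$-Mahlo, let $X\subseteq\kappa$ be unbounded, and let $Q\subseteq V_\kappa\times[\kappa]^n$. There are $x_0<x_1<\dots$ in $X$ such that, for each $j$ and $p\in V_{x_j}$, the truth of $Q(p,s)$ is the same for all $n$-element subsets $s$ of $\{x_{j+1},x_{j+2},\dots\}$.

*Proof.* The case $n=0$ is trivial. For $n+1$, choose an $n$-Mahlo $\kappa'<\kappa$ such that $V_{\kappa'}$ carries an elementary substructure of $(V_\kappa,\in,X,Q)$. Fix $\delta\in X$ above $\kappa'$.

We choose $y_\xi\in X\cap\kappa'$ by recursion on $\xi<\kappa'$. Put $\eta=\sup_{\zeta<\xi}(y_\zeta+1)$, which is below $\kappa'$. The set
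$$t=\{(p,s)\in V_\eta\times[\eta]^n:Q(p,s\cup\{\delta\})\}$$
belongs to $V_{\kappa'}$. By elementarity, there is $y_\xi\in X\cap[\eta,\kappa')$ that yields the same set $t$ when put in place of $\delta$.

Apply the induction hypothesis to $\kappa'$, the set of all $y_\xi$, and the relation $Q(p,s\cup\{\delta\})$. In the resulting sequence, the last member of a tuple above $x_j$ can be replaced by $\delta$ without changing $Q(p,\cdot)$ for $p\in V_{x_j}$. So the sequence has the required property. ∎

For inaccessibles $\kappa_0<\kappa_1<\dots$, the system **ML** has its standard set-theoretic model, in which $U_l$ denotes $V_{\kappa_l}$ and $Nat$ denotes $\omega$ (see [2]). The value of a term is defined by recursion on its syntax. It depends only on the environment and on the $\kappa_l$ for its written levels. If $\theta$ is an inaccessible above these cardinals and the environment lies in $V_\theta$, then so does the value.

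*End of the proof of Theorem 13.* Suppose that $\varphi$ is proved from finitely many axioms $\Pi\Gamma_e.\,(A_e\leftrightarrow{\uparrow_{k_e}}A_e)$. Choose $n\ge1$ such that the levels written in each $A_e$ are below $k_e+n$. Work in ZFC with an $n$-Mahlo cardinal $\kappa$, and let $X$ be the set of inaccessibles below it.

For $p=(e,\theta_0,\dots,\theta_{k_e-1},\rho)$ and $s=\{\theta_{k_e}<\dots<\theta_{k_e+n-1}\}$, let $Q(p,s)$ say that $A_e$ has a nonempty value in the environment $\rho$ when each $U_l$ denotes $V_{\theta_l}$. Apply Lemma 18, and put $\kappa_l=x_{2l+1}$.

Fix $e$ and write $k=k_e$. Only levels below $k$ are written in $\Gamma_e$, so every environment $\rho$ for it belongs to $V_{x_{2k}}$. So does $p=(e,\kappa_0,\dots,\kappa_{k-1},\rho)$. Therefore
$$Q(p,\{\kappa_k,\dots,\kappa_{k+n-1}\})\iff Q(p,\{\kappa_{k+1},\dots,\kappa_{k+n}\}).$$
This says that the values of $A_e$ and $\uparrow_kA_e$ at $\rho$ are both empty or both nonempty. By choice, each axiom is inhabited in the model. So $\varphi$ is inhabited, and hence true. ∎

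Theorem 13 applies to any system whose proofs can be interpreted, with standard natural numbers, in ZFC with finitely many inaccessibles. This includes the type theories underlying Coq and Lean, as modelled in [24, 4]. All their basic theorems are provable in $\mathbf{ML}+\mathrm{Amb}$.

The model above also satisfies excluded middle and propositional resizing. Adding these to $\mathbf{ML}+\mathrm{Amb}$ therefore yields no new basic theorem.

## 8 Conclusion

For negative and $\Pi_2$ arithmetical statements, the difference between **ML** and impredicative higher-order logic is exactly typical ambiguity with numerical parameters. Without parameters the scheme is too weak. With arbitrary parameters it reaches Mahlo cardinals of all finite orders.

The higher-order translation passes through an interpretation of sets. It preserves the final statement but not the structure of the proof, and we give no bound on the size of its output. It is thus a complement to level inference, for proofs on which inference fails. The ambiguity axioms are postulates, and we have not given them computation rules.

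Two questions remain open. Our proof uses W-types to obtain sets that are well founded at every level, and we do not know whether Theorem 11 holds for **P** with only the Peano axioms. We also do not know whether it extends to all arithmetical sentences, with disjunction and existence read constructively.
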